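# A Direct Proof that CIRCE Characterizes Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Pogodin et al. (2023): with $L^2$-universal kernels, their criterion CIRCE vanishes exactly when $X\perp\!\!\!\perp Z\mid Y$. Earlier proofs under this hypothesis pass through Daudin's characterization of conditional independence and then transfer it to kernel spaces. We use the tower property to write each entry of the CIRCE operator as an $L^2$ inner product with $\mathbb E[g\mid Z,Y]-\mathbb E[g\mid Y]$. The theorem then follows from the definition of conditional independence in a few lines, with no auxiliary lemmas. The proof holds on arbitrary measurable spaces and extends to characteristic kernels. We also derive the convergence rate of the empirical criterion by a self-contained second-moment calculation.

## 1 Introduction

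We study the condition $X\perp\!\!\!\perp Z\mid Y$, where $X$ may be a learned representation, $Y$ a label, and $Z$ a variable that the representation should ignore. Pogodin et al. (2023) proposed to enforce it by penalizing the *Conditional Independence Regression CovariancE* (CIRCE), whose only regression does not involve $X$. Two results support this proposal.

1. **Characterization.** For sufficiently rich kernels, a zero penalty is equivalent to conditional independence. This is their main result (their Theorem 2.5).
2. **Estimation.** The penalty can be estimated at a polynomial rate from a mini-batch and a holdout sample (their Theorem 2.7).

The difficulty in the first result is that CIRCE records conditional covariances only *on average* over $Y$, and only for kernel test functions. Conditional independence asks that they vanish *almost surely*, for all square-integrable test functions. The original proof bridges this gap with three successive equivalences of Daudin (1980), a lemma on conditionally centered function classes, and a simultaneous approximation of two test functions.

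Our contribution is to replace this chain by one identity. The CIRCE operator $C$ satisfies
$$
\langle C,g\otimes h\rangle=\mathbb E[h\,\Delta g],
\qquad
\Delta g=\mathbb E[g\mid Z,Y]-\mathbb E[g\mid Y].
$$
The function $\Delta g$ lies in the very space in which the test functions $h$ are dense. So $C=0$ gives the almost sure statement $\Delta g=0$ at once: knowing $Z$ does not change the prediction of $g(X)$ from $Y$.

Section 2 contains the complete proof of the characterization, followed by the statement on estimation. Section 3 compares the argument with earlier ones and credits its ingredients. The appendices treat characteristic kernels and the estimator; the main theorem uses neither appendix.

## 2 Characterizing conditional independence

We first rewrite the conditional covariance, then prove the main theorem, and finally turn to estimation.

### 2.1 Conditional independence

Let $X,Y,Z$ take values in measurable spaces $\mathcal X,\mathcal Y,\mathcal Z$. Write $L^2_X$, $L^2_{XY}$ and $L^2_{ZY}$ for the square-integrable functions of the indicated variables. We identify a function with the random variable it defines, and equalities between random variables hold almost surely. We use the same definition as Pogodin et al. (2023).

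**Definition 2.1** (Daudin, 1980). We write $X\perp\!\!\!\perp Z\mid Y$ if, for every $g\in L^2_{XY}$ and $h\in L^2_{ZY}$,
$$
\operatorname{Cov}(g,h\mid Y):=\mathbb E[gh\mid Y]-\mathbb E[g\mid Y]\,\mathbb E[h\mid Y]=0 .
$$

Define the linear map
$$
\Delta:L^2_{XY}\to L^2_{ZY},\qquad \Delta g=\mathbb E[g\mid Z,Y]-\mathbb E[g\mid Y].
$$
It is continuous, being a difference of two contractions. For $h\in L^2_{ZY}$, the tower property gives $\mathbb E[gh\mid Y]=\mathbb E\big[h\,\mathbb E[g\mid Z,Y]\bigm| Y\big]$, and hence
$$
\operatorname{Cov}(g,h\mid Y)=\mathbb E[h\,\Delta g\mid Y]. \tag{1}
$$

### 2.2 The CIRCE operator

Let $\mathcal G$ and $\mathcal F$ be separable reproducing kernel Hilbert spaces (RKHSs) on $\mathcal X$ and $\mathcal Z\times\mathcal Y$, with bounded measurable feature maps $\phi$ and $\psi$. We identify $\mathcal G\otimes\mathcal F$ with the space of Hilbert–Schmidt operators between them.

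**Definition 2.2** (Pogodin et al., 2023). The CIRCE operator and criterion are
$$
C=\mathbb E\Big[\phi(X)\otimes\big(\psi(Z,Y)-\mathbb E[\psi(Z,Y)\mid Y]\big)\Big],
\qquad \mathrm{CIRCE}=\|C\|_{\rm HS}^2 .
$$

For $g\in\mathcal G$ and $h\in\mathcal F$, we use in turn the reproducing property, conditioning on $Y$, and (1):
$$
\langle C,g\otimes h\rangle_{\rm HS}
=\mathbb E\big[g\,(h-\mathbb E[h\mid Y])\big]
=\mathbb E\big[\operatorname{Cov}(g,h\mid Y)\big]
=\mathbb E[h\,\Delta g]. \tag{2}
$$

A kernel is *$L^2$-universal* if its RKHS is dense in $L^2(P)$ for every probability measure $P$ on its domain (Sriperumbudur et al., 2011). We need this only for the laws of $X$ and $(Z,Y)$.

**Theorem 2.3** (Pogodin et al., 2023, Theorem 2.5). *Suppose that $\mathcal G$ is dense in $L^2_X$ and $\mathcal F$ is dense in $L^2_{ZY}$, as holds for $L^2$-universal kernels. Then*
$$
\|C\|_{\rm HS}=0\quad\Longleftrightarrow\quad X\perp\!\!\!\perp Z\mid Y .
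$$

*Proof.* Under conditional independence, (2) vanishes for all $g\in\mathcal G$ and $h\in\mathcal F$, so $C=0$.

Conversely, let $C=0$. For $g\in\mathcal G$, (2) says that $\Delta g\in L^2_{ZY}$ is orthogonal to the dense subspace $\mathcal F$, so $\Delta g=0$. By continuity, $\Delta$ vanishes on $L^2_X$. For measurable $U\subseteq\mathcal X$ and $W\subseteq\mathcal Y$, it follows that
$$
\Delta\big(1_U(X)1_W(Y)\big)=1_W(Y)\,\Delta\big(1_U(X)\big)=0 .
$$
Indicators of rectangles span a dense subspace of $L^2_{XY}$, so $\Delta=0$. Now (1) gives $X\perp\!\!\!\perp Z\mid Y$. $\square$

**Remark.** The density of rectangles is the usual $\pi$–$\lambda$ fact: the sets whose indicators lie in their closed span form a $\lambda$-system containing all rectangles. This step is needed only because Definition 2.1 lets $g$ depend on $Y$. The textbook factorization of the conditional probabilities of $X$ and $Z$ follows from (1) as soon as $\Delta$ vanishes on $L^2_X$.

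The proof is unaffected by adding constants to $g$ or $h$. It therefore covers *characteristic* kernels, those for which distinct probability measures have distinct mean features. This is the form of the result announced in the introduction of Pogodin et al. (2023). Appendix A gives the details.

**Corollary 2.4.** *The equivalence in Theorem 2.3 also holds whenever the kernels of $\mathcal G$ and $\mathcal F$ are characteristic.*

### 2.3 The empirical estimate

For estimation, Pogodin et al. take $\psi(z,y)=\psi_Y(y)\otimes\psi_Z(z)$, with factors in RKHSs $\mathcal H_Y$ and $\mathcal H_Z$. We rescale so that $\phi,\psi_Y,\psi_Z$ have norm at most one, which changes only constants. With $\mu(y)=\mathbb E[\psi_Z(Z)\mid Y=y]$,
$$
C=\mathbb E\big[\phi(X)\otimes\psi_Y(Y)\otimes(\psi_Z(Z)-\mu(Y))\big].
$$
The regression is *well-specified* if $\mu(Y)=A\psi_Y(Y)$ for a Hilbert–Schmidt operator $A:\mathcal H_Y\to\mathcal H_Z$.

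Let $(y_i,z_i)_{i=1}^M$ be an i.i.d. holdout sample. Let $K$ be the Gram matrix of the $y_i$, and let $k_y$ have entries $\langle\psi_Y(y_i),\psi_Y(y)\rangle$. The ridge estimate of $\mu$ is
$$
\hat\mu(y)=\sum_{i=1}^M\big[(K+\lambda I)^{-1}k_y\big]_i\,\psi_Z(z_i). \tag{3}
$$
Given an independent i.i.d. mini-batch $(X_j,Y_j,Z_j)_{j=1}^B$ with $B\ge2$, put
$$
\xi_j=\phi(X_j)\otimes\psi_Y(Y_j)\otimes\big(\psi_Z(Z_j)-\hat\mu(Y_j)\big),
\qquad \hat C=\frac1B\sum_{j=1}^B\xi_j .
$$
Let $K_{XX}$, $K_{YY}$ and $\hat K^c_{ZZ}$ be the mini-batch Gram matrices of the three factors. Their entrywise product has entries $\langle\xi_j,\xi_l\rangle$, so the estimator of Pogodin et al. is
$$
\widehat{\mathrm{CIRCE}}
=\frac{\operatorname{Tr}\big(K_{XX}(K_{YY}\odot\hat K^c_{ZZ})\big)}{B(B-1)}
=\frac{B}{B-1}\,\|\hat C\|_{\rm HS}^2 . \tag{4}
$$
It is thus enough to control the average $\hat C$. Appendix B does so.

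**Theorem 2.5.** *If the regression is well-specified and $\lambda\ge1$ is deterministic, then*
$$
\mathbb E\|\hat C-C\|_{\rm HS}\le\delta:=\frac1{\sqrt B}+\sqrt{\frac1{4\lambda}+\frac{\lambda\|A\|_{\rm HS}^2}{M}},
$$
*and $\widehat{\mathrm{CIRCE}}-\mathrm{CIRCE}=O_p(\delta)$ as $\delta\to0$. In particular:*

1. *For $\beta\in(1,2]$, $p\in(0,1]$ and $\lambda/M=\Theta(M^{-1/(\beta+p)})$, the error is $O_p\big(B^{-1/2}+M^{-(\beta-1)/(2(\beta+p))}\big)$.*
2. *For $\lambda=\sqrt M$, the error is $O_p(B^{-1/2}+M^{-1/4})$.*

**Remark.** Part 1 is the rate in Theorem 2.7 of Pogodin et al. There $\beta$ and $p$ encode assumptions on smoothness and eigenvalue decay, which we do not need beyond well-specification. We use the ridge schedule of Li et al. (2022, Theorem 2), on which their proof relies. We read the schedule $\Theta(1/M^{\beta+p})$ printed in their Lemma C.4 as a misprint for it. Part 2 improves on the exponent in part 1 for every admissible $\beta$ and $p$, since $2(\beta-1)<\beta+p$.

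## 3 Related work

We start with the original proof of Theorem 2.3. Pogodin et al. (2023) pass from averaged to almost sure covariances by localizing in $Y$ (their Theorem A.1 and Corollary A.2). They then remove $Y$ from the first test function (Corollary A.3) and identify two descriptions of the centered functions (Lemma B.1). Finally, they approximate both test functions and bound the cross terms. In our proof, orthogonality gives the almost sure statement directly. Centered classes never arise, and there are no cross terms to bound. Besides the density hypothesis itself, we retain only the density of rectangles, which they use in Corollary A.3.

Later treatments also build on Daudin. Pogodin et al. (2024) quote his theorem and refer to the original CIRCE proof for the passage to kernels. He et al. (2025, Theorem 2.2) first establish a variant of his characterization with three test functions, and then invoke universality. Zhang et al. (2024, Lemmas 1 and 2) construct a conditionally independent version of the joint law on Euclidean spaces and compare the two laws by a maximum mean discrepancy. Their conclusion is immediate if the product kernel on all three variables is assumed characteristic. That is a different hypothesis, and they attribute the case of $L^2$-dense spaces to Daudin's characterization (their Remark 1). They also allow characteristic factors for $X$ and $Z$ together with an $L^2$-dense factor for $Y$, which overlaps with Corollary 2.4.

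The ingredients of our argument are classical. The description of conditional independence by $\Delta g=0$ is Doob's criterion (Kallenberg, 2002, Proposition 6.6), and (1) reproves the direction we need. Fukumizu et al. (2009) and Huang et al. (2022) compare conditional means of RKHS functions under two nested conditionings. The closest idea comes from conditional *mean* independence, where $\Delta g=0$ for a single response $g$ is characterized by orthogonality to functions of $(Z,Y)$ (Lundborg et al., 2024; Zhang et al., 2025; see also Bergen et al., 2026, Section 1.1). We apply that viewpoint to the entries of the CIRCE operator.

For the estimator, Pogodin et al. (2023) combine a bias calculation, McDiarmid's inequality, an entrywise perturbation of Gram matrices, and the RKHS-norm learning rate of Li et al. (2022). Identity (4) shows that a mean-square regression bound suffices. We prove one by adapting the exchangeability argument of Mourtada and Rosasco (2022) to Hilbert-valued responses. The method of Lemma B.1 is theirs, and the regression rate it gives is not new.

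## 4 Discussion

CIRCE tests whether the linear map $\Delta$ is zero. The kernel on $(Z,Y)$ detects whether a given $\Delta g$ vanishes, and the kernel on $X$ supplies enough functions $g$. Separating these two roles is what shortens the proof. The argument needs no topology on the sample spaces, no regular conditional distributions, and no theorem on products of universal kernels.

Our estimation bound, like the original one, concerns fixed kernels and a deterministic ridge parameter. It would be useful to have an equally short analysis of the cross-validated choices made in practice.

# Appendices

## A Characteristic kernels

*Proof of Corollary 2.4.* Let $\mathcal H$ have a bounded characteristic kernel. Then $\mathcal H+\mathbb R$ is dense in $L^2(P)$ for every probability measure $P$; we recall the argument from Fukumizu et al. (2009). If $u\neq0$ were orthogonal to $\mathcal H+\mathbb R$, the measures $u^+dP$ and $u^-dP$ would have the same positive mass and the same integrals on $\mathcal H$. After normalization they would be mutually singular probability measures with the same mean feature, a contradiction.

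Thus $\mathcal G+\mathbb R$ is dense in $L^2_X$ and $\mathcal F+\mathbb R$ is dense in $L^2_{ZY}$. Since $\Delta1=0$ and $\mathbb E[\Delta g]=0$, adding constants to $g$ and $h$ leaves $\mathbb E[h\,\Delta g]$ unchanged. If $C=0$, this expression therefore vanishes for all $g\in\mathcal G+\mathbb R$ and $h\in\mathcal F+\mathbb R$, and the proof of Theorem 2.3 applies with these two spaces. The other direction did not use density. $\square$

## B Proofs for the empirical estimate

### B.1 The regression error

**Lemma B.1.** *Under the assumptions of Theorem 2.5, for $Y$ independent of the holdout sample,*
$$
\mathbb E\|\hat\mu(Y)-\mu(Y)\|^2\le\frac1{4\lambda}+\frac{\lambda\|A\|_{\rm HS}^2}{M}.
$$

*Proof.* Put
$$
v_i=\psi_Y(y_i),\qquad v=\psi_Y(Y),\qquad S=\sum_{i=1}^M v_i\otimes v_i,\qquad R=(S+\lambda I)^{-1}.
$$
The weights in (3) are $w_i=\langle v_i,Rv\rangle$, because pairing $(S+\lambda I)Rv=v$ with each $v_i$ gives $(K+\lambda I)w=k_Y$. Let $\varepsilon_i=\psi_Z(z_i)-Av_i$. Since $SR=I-\lambda R$,
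$$
\hat\mu(Y)-\mu(Y)=\sum_i w_i\varepsilon_i-\lambda ARv .
$$
Given $Y,y_1,\dots,y_M$, the $\varepsilon_i$ are independent and centered, with second moments at most one. Also $\sum_iw_i^2=\langle v,RSRv\rangle$. Hence
$$
\mathbb E\|\hat\mu(Y)-\mu(Y)\|^2\le\mathbb E\langle v,RSRv\rangle+\lambda^2\,\mathbb E\|ARv\|^2. \tag{5}
$$
As $t/(t+\lambda)^2\le1/(4\lambda)$ for $t\ge0$, we have $\|RSR\|_{\rm op}\le1/(4\lambda)$. This bounds the first term.

For the second term, let $S_+=S+v\otimes v$ and $R_+=(S_++\lambda I)^{-1}$. From $(S_++\lambda I)Rv=(1+\langle v,Rv\rangle)v$ we obtain
$$
Rv=(1+\langle v,Rv\rangle)\,R_+v,\qquad 0\le\langle v,Rv\rangle\le1/\lambda\le1 .
$$
The vectors $v_1,\dots,v_M,v$ are exchangeable, and $R_+$ is a symmetric function of them. Averaging over which of them plays the role of $v$ gives
$$
\mathbb E\|ARv\|^2\le4\,\mathbb E\|AR_+v\|^2
=\frac4{M+1}\,\mathbb E\operatorname{Tr}(AR_+S_+R_+A^*)
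\le\frac{\|A\|_{\rm HS}^2}{\lambda(M+1)},
$$
where the last step uses $\|R_+S_+R_+\|_{\rm op}\le1/(4\lambda)$. Substituting into (5) proves the lemma. $\square$

### B.2 Convergence of the estimator

*Proof of Theorem 2.5.* Define $\tilde C$ like $\hat C$, with $\mu$ in place of $\hat\mu$. It is an average of $B$ i.i.d. vectors with mean $C$ and second moment at most $\mathbb E\|\psi_Z(Z)-\mu(Y)\|^2\le1$. Thus $\|C\|_{\rm HS}\le1$ and $\mathbb E\|\tilde C-C\|_{\rm HS}^2\le1/B$. By the triangle inequality,
$$
d:=\|\hat C-C\|_{\rm HS}\le\|\tilde C-C\|_{\rm HS}+\frac1B\sum_{j=1}^B\|\hat\mu(Y_j)-\mu(Y_j)\|.
$$
Jensen's inequality and Lemma B.1 give $\mathbb E\,d\le\delta$. By (4),
$$
\big|\widehat{\mathrm{CIRCE}}-\mathrm{CIRCE}\big|
\le\frac B{B-1}\Big|\|\hat C\|_{\rm HS}^2-\|C\|_{\rm HS}^2\Big|+\frac{\|C\|_{\rm HS}^2}{B-1}
\le2d(2+d)+\frac2B .
$$
Markov's inequality shows that this is $O_p(\delta)$ as $\delta\to0$.

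In part 1, $\lambda\to\infty$ because $\beta+p>1$, so $\lambda\ge1$ for large $M$. Moreover,
$$
1/\lambda=\Theta\big(M^{-(\beta+p-1)/(\beta+p)}\big),\qquad
\lambda/M=\Theta\big(M^{-1/(\beta+p)}\big).
$$
Both are $O(M^{-(\beta-1)/(\beta+p)})$, since $p>0$ and $\beta\le2$. In part 2, both equal $M^{-1/2}$. $\square$
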